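# THE COMPLEXITY OF GLOBAL OPTIMAL CONTROL OF SIGNORINI'S PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the worst-case cost of computing the globally optimal value of a tracking-type control problem for Signorini's problem. The body is a fixed box of homogeneous, isotropic, linearly elastic material with frictionless contact on one face. The control is an unconstrained volume force, and the Tikhonov parameter is fixed. The data are given on a mesh of width $1/M$, and the tolerance is $1/M$. In two dimensions, we compute the optimal value and a nearly optimal control with $\exp(C\log^3M)$ operations, without assumptions on the contact set or the adjoint state. Our main result is that the exponent three is optimal under the exponential time hypothesis: no algorithm solves the problem with $\exp(o(\log^3M/(\log\log M)^9))$ operations. In three dimensions the problem is NP-hard. Both lower bounds hold for a flat obstacle, with the desired state as the only varying datum. Under the corresponding nondeterministic hypotheses, they also exclude polynomial-time a-posteriori estimators that are reliable for the global optimal value and converge at an algebraic rate.

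## 1. INTRODUCTION

When a workpiece is pressed against a rigid tool, one wants to choose the applied forces so that the deformed body comes close to a prescribed shape. The simplest model is the optimal control of Signorini's problem with a tracking-type goal functional. Rademacher and Rosin [16] treat it by penalization, finite elements and Newton's method, and they steer the computation by estimators for the error in the goal functional. They point out that the problem is not convex, so that their approximations need not converge to the solution whose error is being estimated. This leaves a basic question. How much work is needed to obtain the optimal value with a guaranteed error?

The available theory mostly concerns the obstacle problem. Convergence rates for regularizations are proved in [18], and error estimators are derived in [14]. Sufficient conditions for global optimality are given in [1, 6], but they yield no information when they fail. On the other hand, finite-dimensional programs with complementarity constraints are well known to be NP-hard. This does not settle our question, because the matrices of such programs are part of the input, whereas here the domain and the differential operator are fixed.

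We show that, under the exponential time hypothesis, the plane problem with tolerance $1/M$ has worst-case complexity
$$\exp\big((\log M)^{3+o(1)}\big).$$
The upper bound is unconditional. In three dimensions the problem is NP-hard. We know of no earlier complexity bounds for the global solution of this control problem.

The exponent has a simple origin. Cut the contact edge at a point. The two parts interact on $\log M$ length scales, through $\log M$ modes on each scale, and each mode carries $\log M$ bits. A sweep along the edge that stores this information gives the algorithm. The main work is to show that a suitable desired state makes almost all of these bits matter. We first make the optimal gap consist of small blisters, which interact like point charges. We then use the long-range interaction of the charges as a memory, in two nested constructions.

Several ingredients are borrowed. The algorithm combines state-space trimming [10] with low-rank approximation by Caccioppoli inequalities [3]; see [4] for dynamic programming on banded quadratic programs with indicators. The relation between isotropic contact and the half-Laplacian is used in [17]. The spin model in our three-dimensional proof adapts ideas from [2, 15]. Quasi-polynomial complexity caused by logarithmic separators occurs for hyperbolic intersection graphs in [13].

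Section 2 states the problem and the results. Section 3 contains the algorithm. In Section 4 we embed a point charge problem into the control problem, and in Section 5 we prove the lower bounds. We close with conclusions and an outlook.

## 2. PROBLEM FORMULATION

2.1. **Signorini's problem.** Let $d\in\{2,3\}$, $n=d-1$ and $\Omega=(-1,1)^n\times(0,1)$. The contact boundary $\Gamma_C$ is the face $x_d=0$, with outer normal $\nu=-e_d$. The Dirichlet boundary $\Gamma_D$ is the opposite face. We set $V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_D\}$, $\tau v=v\cdot\nu|_{\Gamma_C}$ and
$$\langle Au,v\rangle=a(u,v)=\int_\Omega\sigma(u):\varepsilon(v)\,dx,\qquad \sigma(u)=\lambda_m(\operatorname{div}u)I+2\mu_m\varepsilon(u).$$
The Lamé constants are fixed rationals with $\mu_m>0$ and $3\lambda_m+2\mu_m>0$. By Korn's inequality, $a$ is coercive on $V$. Unmarked norms and scalar products are those of $L^2$.

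For a Lipschitz gap function $\psi$ let $K=\{v\in V:\tau v\le\psi\}$. The state $u=S(q)$ is defined by
$$u\in K,\qquad a(u,v-u)\ge(q,v-u)\quad\forall v\in K. \tag{1}$$
The map $S:L^2(\Omega)^d\to V$ is Lipschitz continuous. For a cut-off function $\chi$, expanding the strains gives
$$a(\chi v,\chi v)\le a(v,\chi^2v)+C\big\||v|\,|\nabla\chi|\big\|^2. \tag{2}$$

2.2. **Optimization problem.** For a fixed rational $\alpha>0$ we consider
$$J^*=\min_{q\in L^2(\Omega)^d}J(q,S(q)),\qquad J(q,u)=\tfrac12\|u-u_D\|^2+\tfrac\alpha2\|q-q_D\|^2. \tag{P}$$

**Definition 2.1.** *An instance of size $M\ge2$ consists of continuous, piecewise multilinear data $u_D,q_D,\psi$ on the uniform mesh of width $1/M$. The nodal values are rationals in $[-1,1]$ of binary length at most $M$. An answer is a rational $\tilde J$ with $|\tilde J-J^*|\le1/M$.*

We count bit operations. The letter $C$ denotes varying constants that depend only on $d,\lambda_m,\mu_m,\alpha$. A task *reduces* to an instance of size $H$ of some problem if that instance can be constructed in time $H^C$, and any answer to it solves the task within the same time.

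2.3. **Main results.** We use the exponential time hypothesis (ETH) of [11] in the form that 3-SAT with $\ell$ variables cannot be decided in time $\exp(o(\ell))$.

**Theorem 2.2.** *Let $d=2$.*

(a) *There is an algorithm which, for every instance of size $M$, uses at most $\exp(C\log^3M)$ operations and returns an answer together with a piecewise bilinear control $\tilde q$ satisfying $J(\tilde q,S(\tilde q))\le J^*+1/M$.*

(b) *3-SAT with $\ell\ge2$ variables reduces to an instance with $\psi=0$, $q_D=0$ and $\log M\le C\ell^{1/3}\log^3\ell$. Hence, under ETH, no algorithm answers all such instances in time*
$$\exp\Big(o\big(\log^3M/(\log\log M)^9\big)\Big).$$

**Theorem 2.3.** *For $d=3$, computing an answer is NP-hard, even if $\psi=0$ and $q_D=0$.*

An *estimator* is a polynomial-time algorithm that maps an instance and a finite string $\xi$ to numbers $J_\xi\in\mathbb Q$ and $\eta_\xi\in[0,\infty]$. The string may contain a mesh, a penalty parameter, and approximate primal and dual solutions. The estimator is *reliable* if $|J^*-J_\xi|\le M^c\eta_\xi$ always holds. It is *algebraically convergent* if for every instance and every $l\in\mathbb N$ some $\xi$ of length at most $(Ml)^c$ gives $\eta_\xi\le1/l$. Here $c$ is any fixed constant. We do not require that such a $\xi$ can be found efficiently.

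**Corollary 2.4.** *If a reliable and algebraically convergent estimator exists for $d=3$, then $\mathrm{NP}=\mathrm{coNP}$. If one exists for $d=2$, then unsatisfiability of 3-SAT formulas has certificates that can be checked in time $\exp(O(\ell^{1/3}\log^3\ell))$.*

The second conclusion contradicts the nondeterministic version of ETH, cf. [5].

## 3. DISCRETIZATION AND A GLOBAL ALGORITHM

In this section $d=2$ and $\epsilon=1/(10M)$.

3.1. **Reduction to the contact boundary.** Let $\Omega_h$ be the set of points of $\Omega$ within distance $h$ of $\partial\Omega$. The following lemma is proved in the appendix.

**Lemma 3.1.** *Let $u=S(q)$ and $\beta=\|q\|+\|\psi\|_{W^{1,\infty}}$, or let $u=A^{-1}(q+\tau^*g)$ and $\beta=\|q\|+\|g\|$. There is a fixed $\theta\in(0,1]$ with $\|\nabla u\|_{L^2(\Omega_h)}\le Ch^\theta\beta$. In the second case, the bilinear Galerkin approximation of mesh width $h$ has an error of at most $Ch^{\theta/2}\beta$ in $V$.*

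Split $\Gamma_C$ into $N$ intervals of length $h=2/N$. Let $\Pi$ be the $L^2$-projection onto the space $W_h$ of piecewise constants, and put $B=\Pi\tau$. The discrete gaps and pressures form the set
$$Z=\{z=(w,\lambda)\in W_h^2:\ w\ge0,\ \lambda\ge0,\ w\lambda=0\}.$$
For $z\in W_h^2$ define
$$F(z)=\min_q\Big\{J(q,u)+\frac1{2h^2}\|Bu+w-\Pi\psi\|^2:\ Au=q-B^*\lambda\Big\},\tag{3}$$
and denote the minimizer by $q_z$. The function $F$ is quadratic, with coefficients bounded by $(M/h)^C$. Its Hessian is denoted by $Q$. Let $Z_R$ consist of the elements of $Z$ with values in $[0,R]\cap R^{-1}\mathbb Z$.

**Lemma 3.2.** *One can choose integers $N,R\le M^C$ such that*

(i) $\min_{Z_R}F\le J^*+\epsilon$,

(ii) $J(q_z,S(q_z))\le F(z)+\epsilon$ *for all $z\in Z$ with $F(z)\le J^*+1$.*

*Proof.* Given $q$, let $u=S(q)$, and let $u_h$ solve (1) with $K_h=\{v:Bv\le\Pi\psi\}\supset K$ in place of $K$. Put
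$$\Psi=-(1-x_2)\psi(x_1)e_2,\qquad\varphi=-(u_h-\Psi)\cdot e_2,\qquad\zeta=-(1-x_2/h)_+\,\varphi_+\,e_2.$$
Then $u_h-\zeta\in K$. The trace of $\varphi$ has nonpositive mean on each interval. Poincaré's inequality on the adjacent squares therefore gives $\|\zeta\|_V+h^{-1}\|\zeta\|\le C\beta$. The two variational inequalities and Lemma 3.1 yield
$$a(u-u_h,u-u_h)\le(q,\zeta)-a(u,\zeta)\le Ch^\theta\beta^2. \tag{4}$$

Note that $J^*$ and $\|\psi\|_{W^{1,\infty}}$ are at most $M^C$. Edge bubble functions provide a right inverse $B^+$ of $B$ with $\|B^+e\|_V\le Ch^{-1/2}\|e\|$.

For (i), take an optimal $q$, and let $z\in Z$ consist of the slack and the multiplier of $u_h$. By (4), $F(z)\le J^*+M^Ch^{\theta/2}$. Testing the equation for $u_h$ with $B^+\lambda$ shows $\|z\|_\infty\le(M/h)^C$. For $R\ge\|z\|_\infty$, rounding $z$ down to $Z_R$ changes $F$ by at most $(M/h)^C/R$.

For (ii), let $q=q_z$, $v=A^{-1}(q-B^*\lambda)$ and $e=Bv+w-\Pi\psi$. Then $\|q\|\le M^C$ and $\|e\|\le M^Ch$. The function $v$ is the $a$-orthogonal projection of $A^{-1}q$ onto $K_h+B^+e$, so $\|v-u_h\|_V\le M^Ch^{1/2}$. Together with (4) this gives $J(q,S(q))\le F(z)+M^Ch^{\theta/2}$. We now choose first $h$ and then $R$. □

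3.2. **The interaction across a cut.** Let $P_i$ denote multiplication by the characteristic function of the first $i$ intervals.

**Lemma 3.3.** *For $0<\eta<1/2$, the operator $(1-P_i)QP_i$ is within $Ch^{-4}\eta$ of an operator of rank at most $C\log^2(1/\eta)$.*

*Proof.* Put $\omega=\alpha^{-1/2}$ and $G=B(A-\mathrm i\omega)^{-1}B^*=G_1+\mathrm iG_2$. The real operators $G_1,G_2$ are symmetric and bounded by $C$, and $G_2\ge0$. For zero data, the optimality system of (3) is
$$Au=-\omega^2p-B^*\lambda,\qquad Ap=u+B^*\mu,\qquad h^2\mu=Bu+w,$$
and $\nabla F=(\mu,-Bp)$. Thus $B(u+\mathrm i\omega p)=G(-\lambda+\mathrm i\omega\mu)$. Eliminating $\mu$ gives
$$(Qz,z)=\omega^{-1}(G_2\lambda,\lambda)+\big(Y(w-G_1\lambda),\,w-G_1\lambda\big),\qquad Y=(h^2+\omega G_2)^{-1}. \tag{5}$$

Let $g=P_ig$ have norm one, and set $y=(A-\mathrm i\omega)^{-1}B^*g$. Then $\|y\|_V\le C$. Let $t$ be the cut point, let $x\in(t,1)$, and put $\rho=\frac12\min(x-t,1-x)$. In the half-disc $B^+_\rho(x)$, the function $y$ and its tangential derivatives solve the homogeneous system with zero traction. Taking real parts removes the term with $\mathrm i\omega$, so (2) gives Caccioppoli's inequality for them. Applied on $j$ nested half-discs, it yields
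$$\|\partial_1^jy\|_{H^1(B^+_{\rho/2}(x))}\le C(Cj/\rho)^j.$$
By the trace theorem and Taylor's formula, on an interval of length $\rho/C$ around $x$ the function $\tau y$ is within $C\rho^{-1/2}2^{-j}$ in $L^2$ of a polynomial of degree less than $j$.

We cover $[t+\eta^4,1-\eta^4]$ by $O(\log(1/\eta))$ such intervals and take $j=O(\log(1/\eta))$. The rest of $(t,1)$ contributes at most $C\eta$, since $\|\tau y\|_{L^4}\le C$. Hence $(1-P_i)GP_i$ is within $C\eta$ of an operator of rank $C\log^2(1/\eta)$.

By symmetry, the same holds for the commutators $[P_i,G_1]$ and $[P_i,G_2]$. We have $[P_i,Y]=-\omega Y[P_i,G_2]Y$ and $\|Y\|\le h^{-2}$. The product rule for commutators and (5) give the assertion for $[P_i,Q]$. Finally, $(1-P_i)QP_i=-[P_i,Q]P_i$. □

3.3. **The algorithm.** Put $\kappa=\epsilon/(2NR)$. In (3) we replace $A^{-1}$ by its Galerkin approximation on a refinement of the data mesh of width $M^{-C}$. Problem (3) is $\alpha$-strongly convex in $q$. By Lemma 3.1, we thus obtain in polynomial time a rational quadratic function $\tilde F$, with Hessian $\tilde Q$, such that
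$$|\tilde F(z)-F(z)|\le\epsilon,\qquad\|(\tilde Q-Q)z\|\le\kappa/8\qquad\forall z\in Z_R.$$
The associated minimizer $\tilde q_z$ is piecewise bilinear, and it approximates $q_z$ to any prescribed power of $1/M$.

**Algorithm 3.4.** Start with the list $\{0\}$. For $i=1,\dots,N$:

(1) Extend each member of the list by all values on the $i$-th interval that are allowed in $Z_R$.

(2) Scan the extensions in order of increasing $\tilde F$. Keep $z$ if its *field* $(1-P_i)\tilde Qz$ has distance greater than $\kappa$ from the fields of all extensions kept before.

Finally, take the best member $\tilde z$ of the list and return $\tilde J=\tilde F(\tilde z)$ and $\tilde q=\tilde q_{\tilde z}$.

*Proof of Theorem 2.2(a).* If $z=P_iz$ and $P_iz'=0$, then
$$\tilde F(z+z')=\tilde F(z)+\tilde F(z')-\tilde F(0)+((1-P_i)\tilde Qz,z').$$
Since $\|z'\|\le2R$, each trimming step raises the best value of a completion by at most $2R\kappa$. Therefore $\tilde F(\tilde z)\le\min_{Z_R}\tilde F+\epsilon$, and Lemma 3.2 gives both error bounds.

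By Lemma 3.3 with $\eta=M^{-C}$, all fields in step $i$ lie within $\kappa/4$ of a subspace of dimension $r\le C\log^2M$. The projections of the kept fields are $\kappa/2$-separated and bounded by $M^C$. So each list has at most $M^{Cr}\le\exp(C\log^3M)$ members. The work is polynomial in this number. □

## 4. FROM CONTACT TO POINT CHARGES

From now on $\psi=0$ and $q_D=0$.

**Definition 4.1.** *A charge problem in $\mathbb Z^n$ of size $H$ consists of at most $H$ distinct sites $y_i\in\mathbb Z^n\cap[-H,H]^n$, nonempty sets $S_i\subset[-H,H]$ with at most $H$ elements, and functions $V_i:S_i\to[-H,H]$. All numbers are rationals of length at most $H$. The task is to compute, up to $1/H$, the minimum of*
$$E(m)=\sum_{i<j}\frac{m_im_j}{|y_i-y_j|^{n+3}}+\sum_iV_i(m_i),\qquad m_i\in S_i.$$

**Proposition 4.2.** *A charge problem in $\mathbb Z^{d-1}$ of size $H$ reduces to an instance of* (P) *of size $H^C$ with $\psi=0$ and $q_D=0$.*

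The proof occupies this section. On $\mathbb R^n$ we write $\Lambda=(-\Delta)^{1/2}$, $\langle v,w\rangle_s=(\Lambda^sv,\Lambda^sw)$ and $|v|_s=\|\Lambda^sv\|$. Off the diagonal, the kernel of $\Lambda$ is negative, and the kernel of $\Lambda^3$ is $\kappa_n|x-y|^{-n-3}$ with $\kappa_n=3(n+1)/(n\pi)$. A *complementary pair* is a compactly supported $(w,\lambda)\in H^{3/2}(\mathbb R^n)\times H^{1/2}(\mathbb R^n)$ with $w,\lambda\ge0$ and $w\lambda=0$.

4.1. **The cost of a prescribed gap and pressure.** We use the classical estimate
$$\|S(q)\|_{H^2(\Omega\cap B_{7/8})}\le C\|q\|,\tag{6}$$
which follows from tangential difference quotients, see [12].

Put $c=\mu_m/(\lambda_m+\mu_m)$. For $\xi\in\mathbb R^n\setminus\{0\}$ let
$$P_\xi(t)=-\frac{e^{-|\xi|t}}{2\mu_m|\xi|}\Big(\mathrm i\frac{\xi}{|\xi|}(c-|\xi|t),\ 1+c+|\xi|t\Big).$$
Direct differentiation shows that $P_\xi(x_d)e^{\mathrm i\xi\cdot x'}$ solves the homogeneous Lamé system with traction $\nu e^{\mathrm i\xi\cdot x'}$. Moreover, $P_\xi(0)\cdot\nu=c_0|\xi|^{-1}$ and $\int_0^\infty|P_\xi|^2dt=c_1|\xi|^{-3}$ with positive rationals $c_0,c_1$. For $\mathcal L=-\operatorname{div}\sigma$ and the Fourier transform in $x'$, Green's formula reads
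$$\int_0^\infty\widehat{\mathcal Lv}\cdot\overline{P_\xi}\,dt+\widehat{\sigma(v)\nu}\cdot\overline{P_\xi(0)}=\hat v(\xi,0)\cdot\nu. \tag{7}$$

Fix a piecewise polynomial $\chi\in C^4_c(B_{3/4})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. For $u=S(q)$, the traces
$$w_q=\chi u_d,\qquad\lambda_q=-c_0\chi\sigma_{dd}(u)$$
form a complementary pair. By (6), $|w_q|_{3/2}+|\lambda_q|_{1/2}\le C\|q\|$.

**Lemma 4.3.** (a) *For all $q$ and all $\beta\ge1$,*
$$|w_q|_{3/2}^2+|\lambda_q|_{1/2}^2\le(c_1+C/\beta)\|q\|^2+C\beta^{n+3}\|w_q\|_{L^1}^2+C\beta^{n+1}\|\lambda_q\|_{L^1}^2.$$

(b) *Let $(w,\lambda)$ be a complementary pair with disjoint supports in $B_{1/2}$, and put $\delta=\|w\|_{H^{1/2}}+\|\lambda\|$. Then there is a control $q$ with $(w_q,\lambda_q)=(w,\lambda)$, $\|S(q)\|\le C\delta$ and*
$$c_1^{1/2}\|q\|\le\big(|w|_{3/2}^2+|\lambda|_{1/2}^2\big)^{1/2}+C\delta.$$

*Proof.* For every complementary pair,
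$$(\Lambda^{3/2}w,\Lambda^{1/2}\lambda)=\lim_{t\to0}t^{-2}\sum_{j=1}^n\int\lambda\,\big(2w-w(\cdot+te_j)-w(\cdot-te_j)\big)\le0.$$
Hence $|w|_{3/2}^2+|\lambda|_{1/2}^2\le\|\Lambda^{3/2}w-\Lambda^{1/2}\lambda\|^2$, with equality if the supports are disjoint.

(a) The function $v=\chi S(q)$ satisfies $\mathcal Lv=\chi q+r_1$ and $\sigma(v)\nu=-c_0^{-1}\lambda_q\nu+r_2$. By (6), $\|r_1\|_{H^1}+\|r_2\|_{H^{3/2}}\le C\|q\|$. From (7) we get, with norms in $L^2(0,\infty)$,
$$\big||\xi|^{3/2}\hat w_q-|\xi|^{1/2}\hat\lambda_q\big|\le c_1^{1/2}\big(\|\widehat{\chi q}\|+\|\hat r_1\|\big)+C|\xi|^{1/2}|\hat r_2|.$$
We use this for $|\xi|>\beta$, where the terms with $r_1$ and $r_2$ gain a factor $1/\beta$. For $|\xi|\le\beta$ we bound the Fourier transforms by the $L^1$-norms.

(b) Set $\hat v=0$ for $|\xi|\le1$. For $|\xi|>1$, let $\hat v$ be the decaying solution of the transformed Lamé system with load $c_1^{-1}|\xi|^3(\hat\lambda/|\xi|-\hat w)P_\xi$ and traction $-c_0^{-1}\hat\lambda\nu$. By (7), its normal displacement is $-\hat w$. By homogeneity,
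$$\|\partial_t^j\hat v\|\le C|\xi|^{j-1/2}\big(|\hat w|+|\hat\lambda|/|\xi|\big),\qquad j\le2.$$
Thus $v\in H^2$, $\|v\|_{H^1}\le C\delta$ and $c_1\|\mathcal Lv\|^2\le|w|_{3/2}^2+|\lambda|_{1/2}^2$.

The normal displacement and the traction of $\chi v$ differ from $-w$ and $-c_0^{-1}\lambda\nu$ by at most $C\delta$ in $H^{3/2}$ and $H^{1/2}$, respectively. By the inverse trace theorem, we can remove these defects by adding a function supported in $B_{7/8}$ with $H^2$-norm at most $C\delta$. The sum $u$ satisfies Signorini's conditions, and $q=\mathcal Lu$ has the stated properties. □

4.2. **Blisters and pins.** The shape of a blister is
$$\phi(x)=\int_0^1(t^2-|x|^2)_+^{3/2}\,t^{-n-1}\,dt.$$
Put $(a_0,b_0)=(3\pi,6)$ for $n=1$ and $(a_0,b_0)=(3\pi^2/2,9\pi/4)$ for $n=2$.

**Lemma 4.4.** *We have $\phi\in H^{3/2}$ and $\Lambda^3\phi=a_0\delta_0-b_0\mathbf 1_{B_1}+\zeta$. Here $\zeta\ge0$ is integrable, vanishes in $B_1$, and is $O(|x|^{-n-3})$ at infinity.*

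*Proof.* Let $\phi_0=(1-|x|^2)_+^{3/2}$ and $T=\Lambda^3\phi$. The Bessel formula for $\hat\phi_0$ gives
$$\hat T(\xi)=\int_0^{|\xi|}t^2\hat\phi_0(t)\,dt=3\pi(2\pi)^{(n-1)/2}\int_0^{|\xi|}t^{(1-n)/2}J_{(n+3)/2}(t)\,dt.$$
This function is bounded and tends to $a_0$ at infinity. In particular, $\phi\in H^{3/2}$. Differentiating in $|\xi|$ shows $\operatorname{div}(xT)=-\Lambda^3\phi_0$.

By [7, Table 3], $\Lambda\phi_0=c'(1-(1+1/n)|x|^2)$ in $B_1$, with $c'=3/2$ for $n=1$ and $c'=3\pi/4$ for $n=2$. Hence $\Lambda^3\phi_0=nb_0$ and $\operatorname{div}(x(T+b_0))=0$ in $B_1$. Every radial test function on $B_1$ that vanishes at the origin equals $x\cdot\nabla\varphi$ for a test function $\varphi$. Since $T$ is radial, $T+b_0$ is a multiple of $\delta_0$ in $B_1$.

Near the unit sphere, $\phi$ is a smooth multiple of $(1-|x|^2)_+^{5/2}$ and thus belongs to $W^{3,3/2}$. So $T$ is integrable there. Outside the ball, $T$ is given by the positive kernel of $\Lambda^3$. The Riemann–Lebesgue lemma identifies the coefficient of $\delta_0$ as $a_0$. □

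If $g$ is bounded and compactly supported, with integral one and barycentre $x$, then the Fourier transform of $\delta_x-g$ is $O(\min(1,|\xi|^2))$. Consequently,
$$\Big|z(x)-\int gz\Big|\le C_g|z|_{3/2}\qquad\forall z\in H^{3/2}(\mathbb R^n). \tag{8}$$

Let $x_1,\dots,x_N$ be points, called pins, with mutual distances at least $D\ge CN$. Let $R_j\in[1,2]$, $|v_j|\le\frac12|\phi|_{3/2}^2$ and $0<r<1$. Let $\rho$ be the positive multiple of $(1-|x|^2)_+^2$ with $|\rho|_{1/2}=1$. We define
$$\phi_j=R_j^3\phi\Big(\frac{\cdot-x_j}{R_j}\Big),\qquad\rho_j=r^{(1-n)/2}\rho\Big(\frac{\cdot-x_j}r\Big),\qquad\beta_j=\big(|\phi_j|_{3/2}^2+2v_j\big)^{1/2},$$
$$\Phi(w,\lambda)=\sum_j\Big(a_0R_j^nw(x_j)+\beta_j\langle\rho_j,\lambda\rangle_{1/2}\Big)-b_0\int(w+\lambda),$$
$$\mathcal E(w,\lambda)=\tfrac12|w|_{3/2}^2+\tfrac12|\lambda|_{1/2}^2-\Phi(w,\lambda).$$
Each pin rewards both a gap and a pressure, and complementarity forces a choice between them. Applying (8) to averages over balls of a large fixed radius, we find for complementary pairs
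$$\Phi(w,\lambda)\le CN\big(|w|_{3/2}+|\lambda|_{1/2}\big)-\frac{b_0}2\int(w+\lambda). \tag{9}$$

**Lemma 4.5.** *Put $\delta=CN^4(D^{-2n-6}+r^{1/2})$ and*
$$\mathcal E_0=-\frac12\sum_j\beta_j^2+\min_{I\subset\{1,\dots,N\}}\Big(\sum_{j\in I}v_j+\sum_{i,j\in I,\ i<j}\langle\phi_i,\phi_j\rangle_{3/2}\Big).$$
*Every complementary pair satisfies $\mathcal E\ge\mathcal E_0-\delta$. For a minimizing set $I$, the pair $w_I=\sum_{j\in I}\phi_j$, $\lambda_I=\sum_{j\notin I}\beta_j\rho_j$ satisfies $\mathcal E\le\mathcal E_0+\delta$.*

*Proof.* By Lemma 4.4, $\Lambda^3\phi_j=a_0R_j^n\delta_{x_j}-b_0\mathbf 1_{B_{R_j}(x_j)}+\zeta_j$, where $\zeta_j$ is the rescaled $\zeta$. Let
$$\mathcal E_I(w)=\tfrac12|w|_{3/2}^2+b_0\int w-\sum_{j\in I}a_0R_j^nw(x_j).$$
Testing the equation for $\phi_j$ with $\phi_j$ gives
$$\mathcal E_I(w_I)=-\frac12\sum_{j\in I}|\phi_j|^2_{3/2}+\sum_{i,j\in I,\ i<j}\langle\phi_i,\phi_j\rangle_{3/2}.$$
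The upper bound follows, because $|\rho_j|_{1/2}=1$ and $\int\rho_j\le Cr$.

For the lower bound we may assume $\mathcal E(w,\lambda)\le0$, since $\mathcal E_0\le0$. Then (9) gives $\|w\|_{C^{0,1/2}}\le C\|w\|_{H^{3/2}}\le CN^2$. Let $I$ be the set of $j$ for which $w>0$ on $\overline{B_r(x_j)}$. For $j\notin I$ we have $w(x_j)\le CN^2r^{1/2}$. For $j\in I$, the function $\lambda$ vanishes near the support of $\rho_j$, so $\langle\rho_j,\lambda\rangle_{1/2}\le0$. Likewise $\langle\rho_i,\rho_j\rangle_{1/2}\le0$ for $i\ne j$. Completing the square in $\lambda$, we obtain
$$\mathcal E(w,\lambda)\ge\mathcal E_I(w)-\frac12\sum_{j\notin I}\beta_j^2-CN^3r^{1/2}.$$

With $z=w-w_I$ and $\mathcal O=\bigcup_{j\in I}B_{R_j}(x_j)$,
$$\mathcal E_I(w)-\mathcal E_I(w_I)=\tfrac12|z|_{3/2}^2+b_0\int_{\mathcal O^c}z+\sum_{j\in I}\int\zeta_jz.$$
Outside $\mathcal O$ we have $z\ge0$. Inside $\mathcal O$ we have $\sum_{j\in I}\zeta_j\le CND^{-n-3}$. Using (8) with densities on the annuli $B_3(x_j)\setminus B_2(x_j)$, we get
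$$\int_{\mathcal O}|z|\le CN|z|_{3/2}+C\int_{\mathcal O^c}z.$$
Since $D\ge CN$, it follows that $\mathcal E_I(w)-\mathcal E_I(w_I)\ge-CN^4D^{-2n-6}$. □

4.3. **Proof of Proposition 4.2.** The parameters $L$, $1/r$, $1/s$, $1/t$, $1/\vartheta$ and $M$ below are chosen in this order, each as a sufficiently large power of $H$.

*Step 1: From charges to pins.* An affine change of all charges multiplies the interaction by a constant and adds on-site terms. After enlarging $H$ polynomially, we may therefore assume $S_i\subset[1,2]$. Put $U=\kappa_n(\int\phi)^2L^{-3(n+3)}$. For the $l$-th element $m$ of $S_i$ we place a pin with
$$x=L^3y_i+lL^2e_1,\qquad R=m^{1/(n+3)},\qquad v=U(V_i(m)-7H).$$
Its blister has mass $m\int\phi$. Blisters belonging to different sites have the interaction
$$Umm'|y_i-y_j|^{-n-3}(1+O(H/L)).$$
Two blisters belonging to one site have an interaction of at least $(CHL^2)^{-n-3}$, which exceeds $\sum|v_j|$. So a minimizing set $I$ contains at most one pin per site. It contains exactly one, because filling an empty site changes the energy by at most $U(H-7H+5H)<0$.

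Hence $\mathcal E_0$ equals $U\min E$ plus a computable constant, up to $O(UH^3/L)$. This error, and the error $\delta$ of Lemma 4.5 with $D=L^2$, can be made smaller than $U/(10H)$.

*Step 2: From pins to controls.* The rescaling
$$T_s(w,\lambda)=\big(s^{(n-3)/2}w(s\,\cdot),\ s^{(n-1)/2}\lambda(s\,\cdot)\big)$$
preserves both seminorms. Consider
$$\mathcal I(q)=\frac{c_1}2\|q\|^2+\frac{c_1}{2\alpha}\|S(q)\|^2-\Phi(T_s(w_q,\lambda_q)).$$
If $\mathcal I(q)\le0$, then (9) bounds $\|q\|$ by $CN$ and the $L^1$-norm of $T_s(w_q,\lambda_q)$ by $CN^2$. Lemma 4.3(a) with $\beta=s^{-1/2}$ then gives
$$\mathcal I(q)\ge\mathcal E(T_s(w_q,\lambda_q))-CN^4s^{1/2}.$$
Lemma 4.3(b), applied to $T_s^{-1}(w_I,\lambda_I)$, gives a control with $\mathcal I(q)\le\mathcal E(w_I,\lambda_I)+CN^2s^{1/2}$. Since $\mathcal I(0)=0$, we conclude that $|\inf\mathcal I-\mathcal E_0|\le U/(5H)$ for small $s$.

*Step 3: The desired state.* The last term of $\mathcal I$ is a linear functional $\Xi(u)$ of $u=S(q)$. Its norm on $H^{7/4}(\Omega\cap B_{3/4})$ is at most $H^C$. Fix a piecewise polynomial probability density $\varphi\in C^3_c(B_1\cap\{y_d>0\})$, and put $u_t(x)=\int u(x+ty)\varphi(y)\,dy$. By (6),
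$$|\Xi(u)-\Xi(u_t)|\le H^Ct^{1/4}\|q\|.$$
By (9), only controls with $\|q\|\le CN$ matter. For small $t$, replacing $\Xi(u)$ by $\Xi(u_t)$ therefore changes the infimum by at most $U/(10H)$. Call the new infimum $\mathcal I^*$.

We have $\Xi(u_t)=(f,u)$, where $f_i(z)=\Xi\big(t^{-d}\varphi((z-\cdot)/t)e_i\big)$. Thus $\|f\|_{W^{1,\infty}}\le H^C$, and quadrature evaluates $f$ to any accuracy $H^{-C}$ in polynomial time. Set $u_D=\vartheta\alpha c_1^{-1}f$, with $\vartheta$ so small that $\|u_D\|_{W^{1,\infty}}\le1/2$. As $S$ is positively homogeneous,
$$J^*=\tfrac12\|u_D\|^2+\vartheta^2\alpha c_1^{-1}\mathcal I^*.$$
Finally, $\sqrt{2J^*}$ is 1-Lipschitz in $u_D\in L^2$. Interpolating and rounding $u_D$ on the mesh of width $1/M$ therefore changes $J^*$ by at most $C/M$. For $M=H^C$, any answer to the resulting instance determines $\min E$ up to $1/H$. □

## 5. LOWER BOUNDS

It remains to bound the complexity of the charge problem from below. We begin with $n=1$. For measures on $\mathbb R$ with disjoint compact supports we write
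$$[f,g]=\iint|x-y|^{-4}\,df(x)\,dg(y).$$
In Sections 5.1–5.3, the constants in the lemmas are absolute.

5.1. **Prescribed interactions.** We call a symmetric matrix *$k$-banded* if its diagonal vanishes, each row has at most eight nonzero entries, and $B_{ab}=0$ for $|a-b|>k$. The next lemma realizes any such matrix by densities on disjoint intervals. It is essential that $p$ does not depend on the order $N$ of the matrix.

**Lemma 5.1.** *There are constants $C$ and $D\ge4$, with $D$ an integer, such that the following holds. Let $k\ge2$, $0<\epsilon<1/2$, and let $p\ge C(k\log k+\log(1/\epsilon))$ be an integer. Let $B$ be a rational $k$-banded matrix of order $N$ with entries bounded by $1/\epsilon$. In time polynomial in $p^p$ and the length of $B$, one can compute piecewise polynomials $e_a$, supported in $[Da-1,Da+1]$, such that*
$$|[e_a,e_b]-B_{ab}|\le\epsilon,\qquad|[e_a,\delta_{Db}]|\le\epsilon\qquad(a\ne b).$$
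*Moreover, $\|e_a\|_{C^p}\le p^{Cp}$, and the moments of $e_a$ of order less than $p$ vanish.*

*Proof.* Let $R_0$ be an integer constant to be fixed below, and put $P=p+40R_0k$. We may assume $P\le2p$. The constants in (10) and (11) will not depend on $R_0$.

For polynomials of degree at most $4P$, the largest coefficient and the $L^2$- and maximum norms on any fixed interval are equivalent up to factors $C^P$. This follows by expansion in Legendre polynomials.

Consider the functions $f=(1-x^2)_+^PQ(x)$ with $\deg Q<2P$, and their moments $\mu_j=\int fx^j$. Since $\int fQ=\int(1-x^2)_+^PQ^2$, we have
$$\|f\|_\infty\le C^P\max_{j<2P}|\mu_j|.$$
In particular, the first $2P$ moments are coordinates on this space. Let $X$ be the subspace where all of them vanish except $\mu_p,\dots,\mu_{P-1}$. We equip $X$ with the Euclidean norm of these moments. It has dimension $40R_0k$ and is invariant under the reflection $\check f(x)=f(-x)$.

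*Interaction at moderate distance.* For a unit vector $f\in X$ and $t\ge D$,
$$[\check f,f(\cdot-t)]=\frac16\int_0^\infty\sigma^3e^{-t\sigma}F(\sigma)^2\,d\sigma,\qquad F(\sigma)=\int fe^{-\sigma x}dx=\sum_j\mu_j\frac{(-\sigma)^j}{j!}.$$
Put $\sigma=Pz/t$ with $z\in[1,2]$. The terms with $j<P$ form a polynomial in $z$. It has a coefficient of modulus at least $P^{-1/2}t^{-P}$, because $P^j\ge j!$. The remaining terms have $j\ge2P$, and their sum is at most $C^Pt^{-2P}$. If $D$ is large enough, the $L^2$-norm of $F$ with respect to $z$ is thus at least $C^{-P}t^{-P}$. Hence
$$[\check f,f(\cdot-t)]\ge\eta:=C_1^{-P}(Dk)^{-2P-4}\qquad\text{for }D\le t\le Dk.\tag{10}$$

So the operator $T$ on $X$ defined by $(f,Tg)_X=[f,g(\cdot-t)]$ satisfies $|Tg|\ge\eta|g|$. Let $X_1,X_2\subset X$ be subspaces whose codimensions add up to less than $\dim X$. Then there is a unit vector $g\in X_2$ with $Tg\in X_1$. The unit vector $f=Tg/|Tg|\in X_1$ satisfies $[f,g(\cdot-t)]\ge\eta$.

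*Interaction at large distance.* Expand the kernel in powers of $1/t$ and use the vanishing moments. For unit vectors $f,g\in X$ and $|t|\ge R_0Dk$, this gives
$$|[f,g(\cdot-t)]|\le(C/|t|)^{2p},\qquad|[f,\delta_t]|\le(C/|t|)^p.\tag{11}$$
We fix $R_0\ge2CC_1$. For $p\ge C'k\log k$ we then have
$$\eta^{-1/2}(C/|t|)^p\le2^{-p}(Dk)^{40R_0k+2}\le2^{-p/2}.$$

*Construction.* We treat the pairs $a<b$ with $B_{ab}\ne0$ one after another. For each pair we choose unit vectors $f$ and $g$ in the translates of $X$ to $Da$ and $Db$, with $[f,g]\ge\eta$. We require that $f$ has zero interaction with $\delta_{Dc}$ and with all earlier functions at $Dc$, whenever $0<|c-a|\le R_0k$. We require the same of $g$, with $b$ in place of $a$. These are at most $18R_0k$ linear conditions on each function, so the choice is possible.

Multiply $f$ by $B_{ab}[f,g]^{-1/2}$ and $g$ by $[f,g]^{-1/2}$. Let $e_a$ be the sum of the at most eight functions placed at $Da$. All unwanted interactions within distance $R_0Dk$ vanish. By (11), the others contribute at most $64\epsilon^{-2}2^{-p/2}\le\epsilon/2$ to each quantity in the statement. Markov's inequality gives the bound in $C^p$.

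*Computation.* We approximate $T$ and the linear conditions by rationals to accuracy $p^{-C''p}$, solve the homogeneous system exactly, and then normalize and round the moment coordinates. The errors do not accumulate, since each step refers to the already rounded earlier functions. For large $C''$ they contribute less than $\epsilon/2$. □

5.2. **Band problems.** The first use of Lemma 5.1 adds an arbitrary band matrix to the interaction.

**Definition 5.2.** *A band problem of width $k$ and size $H$ has at most $H$ integer variables $t_a\in S_a\subset[-H,H]$, marks $o_a\in\{0,1\}$, a $k$-banded matrix $B$, and functions $V_a$ on $S_a$. The entries of $B$ and the values of $V_a$ are rationals of modulus and length at most $H$. The task is to compute, up to $1/H$, the minimum of*
$$E_B(t)=\sum_{a<b}\big(B_{ab}+o_ao_b|a-b|^{-4}\big)t_at_b+\sum_aV_a(t_a).$$

**Lemma 5.3.** *A band problem of width $k\ge2$ and size $H\ge2$ reduces to a charge problem in $\mathbb Z$ of size $p^{Cp}$, where $p=\lceil C(k\log k+\log H)\rceil$.*

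*Proof.* Apply Lemma 5.1 with $\epsilon=H^{-C}$. Let $g_a=e_a+D^2o_a\theta(\cdot-Da)$, where $\theta$ is a hat function with integral one and sufficiently small width $p^{-Cp}$. Then
$$[g_a,g_b]=B_{ab}+o_ao_b|a-b|^{-4}+O(\epsilon)\qquad(a\ne b).$$
Choose $\delta=p^{-Cp}$ with $\delta\|g_a\|_{W^{1,\infty}}\le1/10$ for all $a$.

For a large integer $L$, we represent the variable $a$ by the chain of sites $i\in\mathbb Z$ with $|i-LDa|\le L$. Their charges are
$$m_i=c_it_i,\qquad t_i\in S_a,\qquad c_i=(-1)^i+\delta g_a(i/L).$$
On-site terms turn the interaction inside a chain into
$$-\frac12\sum_{i<j}\frac{c_ic_j}{|i-j|^4}(t_i-t_j)^2.$$
Only pairs at even distance contribute negatively, and $\sum_i(t_{i+l}-t_i)^2\le l^2\sum_i(t_{i+1}-t_i)^2$. The chain energy is therefore at least
$$\frac12\Big(0.81-1.21\frac{\pi^2}{24}\Big)\sum_i(t_{i+1}-t_i)^2\ge0.15\sum_i(t_{i+1}-t_i)^2.$$

At one site of each chain we add $\delta^2L^{-2}V_a(t_i)$. These terms and all interactions between different chains total at most $CH^4L^{-2}$ in modulus. The $t_i$ are integers, so for large $L$ every minimizer is constant on each chain.

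For such configurations, the interactions between chains are Riemann sums of Lipschitz functions. The alternating parts of the $c_i$ contribute only to the quadrature error. The total energy is
$$\delta^2L^{-2}\Big(E_B(t)+O\big(H^4(\epsilon+\delta^{-2}L^{-1})\big)\Big).$$
It suffices to take $L=p^{Cp}$. □

5.3. **Delay lines on many scales.** A band problem of width $O(k)$ can carry $k$ words along the line. We now let each of them drive a delay line of $k$ words on its own length scale.

**Lemma 5.4.** *3-SAT with at most $k^3$ variables reduces to a band problem of width $4k+6$ and size $\exp(Ck\log^2k)$.*

*Proof.* We may assume that $k$ is large and that the formula has $m\le8k^9$ clauses. We regard an assignment as $k^2$ words $x_{s,c}\in\{0,\dots,2^k-1\}$, with $1\le s\le k$ and $c\in\mathbb Z/k\mathbb Z$.

*Step 1: Patterns.* For an integer constant $A$ to be fixed, put
$$R=k^A,\qquad N=mkR^k,\qquad\epsilon=(2^kk^2N)^{-2}.$$
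Apply Lemma 5.1 to the matrix of order $N$ with $B_{ab}=-2$ for $|a-b|=k$ and zeros elsewhere. We take the least admissible $p$. For large $k$, we have $16k\le p\le C_Ak\log k\le k^2$. Both $1/\epsilon$ and $\|e_a\|_{C^p}$ are then at most $\Theta=k^{C_2p}$, where the integer $C_2$ is independent of $A$.

Put $L_s=\Theta^3R^s$, and call the integers $1\le i\le mkDL_k$ *times*. On scale $s$, the times split into at most $N$ *cells* $(s,a)$, given by $(a-1)DL_s<i\le aDL_s$. The sequence
$$f_{s,a}(i)=L_s\,e_a(i/L_s+D/2)$$
is supported in the cell $(s,a)$. Write $[f,g]_{\mathbb Z}=\sum_{i\ne j}f(i)g(j)|i-j|^{-4}$. On a single scale, a Riemann sum gives
$$[f_{s,a},f_{s,b}]_{\mathbb Z}=[e_a,e_b]+O(\Theta^2/L_s)=B_{ab}+O(\epsilon)\qquad(a\ne b).$$

Different scales decouple, although their supports overlap. Indeed, smoothness and the vanishing moments give $|\hat e_a(\xi)|\le2\Theta\min(|\xi|,|\xi|^{-1})^p$. By Poisson's formula, the Fourier series of $f_{s,a}$ is bounded on $[-\pi,\pi]$ by
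$$C\Theta L_s^2\Big(\min\big(L_s|\xi|,(L_s|\xi|)^{-1}\big)^p+L_s^{-p}\Big).$$
If $s\ne s'$, at least one of $L_s|\xi|$ and $L_{s'}|\xi|$ lies outside $(R^{-1/2},R^{1/2})$. Since the kernel is summable, Parseval's identity yields
$$|[f_{s,a},f_{s',b}]_{\mathbb Z}|\le C\Theta^2L_k^4R^{-p/2}\le C\Theta^{14}R^{-p/4}\le C\epsilon$$
for the choice $A=60C_2$.

Assign a word $t_{s,a}\in\{0,\dots,2^k-1\}$ to each cell, and put $\rho=\sum t_{s,a}f_{s,a}$. With computable numbers $\gamma_{s,a}$, which adjust the diagonal terms, we obtain
$$\sum_{i<j}\frac{\rho(i)\rho(j)}{|i-j|^4}+\sum_{s,a}\gamma_{s,a}t_{s,a}^2=\sum_{s,a}(t_{s,a+k}-t_{s,a})^2+O(k^{-2}).\tag{12}$$
The last sum runs over the pairs of cells that exist. Formula (12) remains valid after all $f_{s,a}(i)$ are rounded to multiples of $1/Z$, for a suitable integer $Z=\exp(O(k\log^2k))$.

*Step 2: Generating $\rho$.* For each time $i$ we introduce a block of $2k+3$ consecutive integer variables. It consists of registers $r_{s,i}\in\{0,\dots,2^k-1\}$ and partial sums $\sigma_{s,i}$ for $s=1,\dots,k$, and of three further variables $u_i,v_i,z_i$. We impose
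$$r_{s,i}=r_{s,i-1}\quad\text{if $i-1$ and $i$ lie in one cell of scale $s$},$$
$$\sigma_{s,i}=\sigma_{s-1,i}+Zf_{s,a}(i)\,r_{s,i}\quad\text{if $i$ lies in the cell $(s,a)$},$$
with $\sigma_{0,i}=0$. The partial sums range over a sufficiently large interval of integers. The first equations make $r_{s,i}$ equal to a word $t_{s,a}$ throughout each cell. The second ones give $\sigma_{k,i}=Z\rho(i)$.

We mark exactly the variables $\sigma_{k,i}$. Put $U=Z^2(2k+3)^{-4}$, and attach the on-site term $U\gamma_{s,a}r_{s,i}^2$ to the first time of each cell. Whenever the equations hold, the objective defined so far is $U$ times the left-hand side of (12).

*Step 3: Checking the clauses.* Split the times into $m$ windows of length $kDL_k$, one for each clause. Each window contains at least $k$ consecutive cells of every scale. If a literal of the clause is determined by the word $x_{s,c}$, we choose a time $i$ of the window in a cell $(s,a)$ with $a\equiv c\pmod k$. Distinct literals receive distinct times. At such a time we impose
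$$v_i=2r_{s,i}+u_i,\qquad u_i\in\{0,1\},\qquad v_i\in\{2r+\mathrm{val}(r):0\le r<2^k\},$$
where $\mathrm{val}(r)$ is the truth value of the literal for the word $r$. This forces $u_i=\mathrm{val}(r_{s,i})$. At all other times, $u_i=v_i=0$.

The counter $z_i\in\{0,1,2,3\}$ satisfies $z_i=u_i$ at the first time of a window and $z_i=z_{i-1}+u_i$ afterwards. At the last time of the window it is restricted to $\{1,2,3\}$.

*Step 4: The band matrix.* We add the squared residuals of all equations to the objective, multiplied by a weight that exceeds the maximal modulus of the remaining terms by $U$. Each equation involves at most three variables from two consecutive blocks, and each variable occurs in at most four equations. We thus obtain a band problem of width $4k+6$. Since $\log L_k=O(k\log^2k)$, its size is $\exp(Ck\log^2k)$.

If the formula has a satisfying assignment $x$, we take $t_{s,a}=x_{s,\,a\bmod k}$. All equations can then be satisfied, and by (12) the minimum is at most $U/4$.

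Conversely, a configuration of value less than $3U/4$ satisfies all equations. By (12), it has $t_{s,a+k}=t_{s,a}$ throughout. So it defines an assignment, and the counters show that this assignment satisfies every clause. □

*Proof of Theorem 2.2(b).* Take $k=\lceil\ell^{1/3}\rceil$ and combine Lemma 5.4, Lemma 5.3 and Proposition 4.2. In Lemma 5.3 we have $p=O(k\log^2k)$, so $\log M\le Ck\log^3k$. Therefore $\log^3M/(\log\log M)^9=O(\ell)$. An algorithm with the stated running time would decide 3-SAT in time $\exp(o(\ell))$. □

5.4. **Three dimensions.** Here the contact surface is large enough to hold a planar graph. As in [15], we transport information along alternating chains.

*Proof of Theorem 2.3.* Computing the independence number of a planar graph of maximum degree three is NP-hard [8]. If the graph has $\ell$ vertices, it can be drawn in polynomial time without crossings along the lines of an integer grid of area $O(\ell^2)$, see [19].

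Magnify the drawing by a large multiple $L$ of four, and take all lattice points on it as sites. On each edge, choose one magnified grid segment and delete the three points nearest to its midpoint. The remaining sites form one tree for each vertex $v$. Let $m_i=s_ix_i$, where $x_i\in\{0,1\}$ and $s_i=\pm1$ is the chessboard colour of the site. Write $k_{ij}=s_is_j|y_i-y_j|^{-5}$, and let $x_v$ be the variable at the vertex $v$ itself. We choose the on-site terms such that
$$E=-\frac12\sum_{\text{same tree}}k_{ij}(x_i-x_j)^2+\sum_{\text{different trees}}k_{ij}x_ix_j-4^{-6}\sum_vx_v.$$
Pairs at distance at least $L/4$ contribute $O(\ell^4L^{-3})$ in total, and we discard them.

A remaining pair in one tree is joined by a path with at most one bend. If this path has length $l$, then $|y_i-y_j|\ge l/\sqrt2$, and the contribution is negative only if $l$ is even. Each unit link lies on at most $2l$ such paths. So every link whose ends carry different values costs at least
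$$\frac12\Big(1-2^{7/2}\sum_{l\text{ even}}l^{-4}\Big)>0.11.$$

A remaining pair in different trees faces itself across one of the gaps. For each gap, the moduli of the $k_{ij}$ add up to at most $\sum_{l\ge4}l^{-4}<0.01$. Each tree borders at most three gaps. Replacing all values in each tree by $x_v$ therefore does not increase the energy.

The energy then equals $\kappa\sum_{\text{edges }uv}x_ux_v-4^{-6}\sum_vx_v$. Here $\kappa$ is a partial sum of the alternating series $\sum_{j\ge0}(-1)^j(j+1)(j+4)^{-5}$, whose terms decrease in modulus. Hence $\kappa\ge4^{-5}-2\cdot5^{-5}>4^{-6}$, and the minimum is $-4^{-6}$ times the independence number. We take $L=O(\ell^2)$ sufficiently large and apply Proposition 4.2. □

*Proof of Corollary 2.4.* Construct the instance from Theorem 2.3 or Theorem 2.2(b). Guess a string $\xi$ of length polynomial in $M$, and verify that $M^c\eta_\xi\le1/M$. Algebraic convergence shows that such a string exists. By reliability, $J_\xi$ is then an answer. This certifies negative as well as positive instances in time polynomial in $M$. □

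## 6. CONCLUSIONS AND OUTLOOK

For the plane problem (P), the globally optimal value can be computed with a guaranteed error in time $\exp(C\log^3M)$. Under ETH this is optimal up to a power of $\log\log M$ in the exponent. In three dimensions the problem is NP-hard. The hardness is caused by the contact condition alone, since the goal functional is strongly convex, the obstacle is flat, and the material is fixed.

These are worst-case statements about the global optimum. The hard desired states vary with the tolerance, and the constants in Algorithm 3.4 are far too large for practical use. Our results do not contradict the good performance of the estimators in [14, 16] near a local solution. They show that, under the hypotheses of Corollary 2.4 and the complexity assumptions named there, a general guarantee for the global error needs further conditions on the data, such as those in [1, 6].

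It remains open whether the factor $(\log\log M)^9$ can be removed. The frictional and elasto-plastic models proposed in [16] are natural next cases.

## APPENDIX A. PROOF OF LEMMA 3.1

Let $U=u-\Psi$, with $\Psi$ as in the proof of Lemma 3.2 in the first case and $\Psi=0$ in the second. The load of $U$ is bounded on $W^{1,3/2}(\Omega)^2$. By Poincaré's inequality and the Hahn–Banach theorem, it has the form $v\mapsto\int F:\nabla v$ on $V$, with $\|F\|_{L^3}\le C\beta$.

Let $x\in\overline\Omega$ and $r\le1/8$, and write $D_j=\Omega\cap B_{jr}(x)$. Let $\chi$ be a cut-off function between $B_r(x)$ and $B_{2r}(x)$. We choose a constant vector $c$ as follows. If $B_{2r}(x)$ meets $\Gamma_D$, then $c=0$. If it meets $\Gamma_C$, then $c$ is the mean of $U$ over $\Gamma_C\cap B_{3r}(x)$. Otherwise, $c$ is the mean of $U$ over $D_3$.

In each case $U-\chi^2(U-c)$ is an admissible test function. Inequality (2), Korn's inequality and the Sobolev–Poincaré inequality give
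$$\int_{D_1}|\nabla U|^2\le Cr^{-2}\Big(\int_{D_3}|\nabla U|\Big)^2+C\int_{D_3}|F|^2.$$
We extend $|\nabla U|$ and $|F|$ by even reflection across the sides of $\Omega$. Gehring's lemma [9, Ch. V] turns this reverse Hölder inequality into $\|\nabla U\|_{L^s}\le C(\|\nabla U\|+\|F\|_{L^3})\le C\beta$ for some $s\in(2,3]$. Hölder's inequality proves the first assertion with $\theta=1/2-1/s$.

In the linear case, interior regularity gives $\|\nabla^2u\|_{L^2(\Omega\setminus\Omega_\rho)}\le C\beta/\rho$. Take $\rho=\sqrt h$. The Scott–Zhang interpolant then has an error of at most $C(\rho^\theta+h/\rho)\beta$ in $V$. Céa's lemma completes the proof. □
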